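# The Value of Data for the Robust LQG Regulator with Coprime Factors Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A possibly unstable plant of unrestricted order is known to lie in a ball of coprime factor perturbations of a nominal model. This paper asks how much a finite experiment can lower the Linear Quadratic Gaussian (**LQG**) cost that can be guaranteed over the ball. For plants with one output and any number of inputs, it cannot lower it at all. For every learning algorithm and every time horizon, there is a plant in the ball on which, with probability arbitrarily close to one, the learned controller incurs a cost arbitrarily close to, or above, the worst-case cost of the robust regulator designed without data. This holds even though exact knowledge of the plant can lower the worst-case cost by an arbitrarily large factor. The smallest cost that data can certify at each individual plant is also found exactly, and closed-loop identification attains it in the limit. The proofs rest on a minimax theorem for the non-convex robust LQG problem. An example with two outputs shows that the restriction to one output cannot be removed.

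## 1 Introduction

End-to-end guarantees for learning LQG controllers combine an identification step with a synthesis step (Dean et al., 2020; Mania et al., 2019; Zheng et al., 2021). Zhang et al. (2021) proposed to connect the two through additive uncertainty on the coprime factors of the plant. This model restricts neither the McMillan degree nor the number of unstable poles. They pose a min-max LQG problem over such a ball and, because it is non-convex, replace it by an upper bound. They then state a sub-optimality gap of order $\sqrt{\log T/T}$, valid after a burn-in time that depends on the unknown plant.

A designer who knows only the ball cannot tell whether the burn-in time has passed. The question studied here is what the data guarantee to that designer.

### 1.1 The Linear Quadratic Gaussian Problem

The plant $G$ has $m$ inputs and $p$ outputs, starts at rest, and obeys
$$y=G(u+w)+\nu .$$
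The noise $(\nu,w)$ is white and Gaussian with covariance $\Sigma=\mathrm{diag}(\Sigma_\nu,\Sigma_w)\succ0$. A Linear Time Invariant (**LTI**) controller $u=-Ky$ has cost
$$J=\lim_{t\to\infty}\mathbb E\,[\,y_t^\top P_1y_t+u_t^\top P_2u_t\,],\qquad P=\mathrm{diag}(P_1,P_2)\succ0,$$
with $J=\infty$ if it is not stabilizing. For the ball $\mathcal G_\gamma$ defined in Section 2, put
$$J_{\rm rob}=\inf_K\sup_{G\in\mathcal G_\gamma}J(K,G),\qquad J_{\rm opt}(G)=\inf_KJ(K,G).\tag{1}$$
Without data one can guarantee $J_{\rm rob}$. With exact knowledge of the plant one can guarantee $\sup_GJ_{\rm opt}(G)$. The best guarantee from $T$ samples lies between the two.

### 1.2 The Main Technical Ingredient

Dynamics behind a delay longer than $T$ do not affect the data. This familiar fact does not by itself make data useless. The perturbation that is worst for a given controller generally acts at short lags, where it can be seen, and it changes with the controller.

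We compute the largest cost that hidden dynamics can produce on top of a given visible perturbation. With one output, this *relaxed cost* is convex in the Youla coordinate attached to the perturbed plant. It is also concave in the dual Youla coordinate attached to the controller. Each coordinate system depends on the opponent's choice, so the usual convex-concave minimax theorem does not apply. A saddle point nevertheless exists. Hence a single visible perturbation, completed by hidden dynamics, is least favorable against all controllers.

### 1.3 Contributions

The first three results concern one output. They allow any number of inputs, any weights, and any radius below the robust stabilizability limit for which the plants are proper.

1. **Data do not improve the guaranteed cost** (Theorem 4.2). The best guarantee equals $J_{\rm rob}$ for every finite $T$. This covers randomized algorithms, adaptive experiments and noiseless measurements.
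2. **The min-max problem has an exact saddle point form** (Theorems 3.3 and 4.2). No upper bound is substituted for $J_{\rm rob}$.
3. **The certifiable cost is determined at every plant** (Theorem 5.1). No valid certificate can be below an explicit value $J_{\rm cert}(G)$, except with its allowed failure probability. A dual Youla identification scheme converges to this value.
4. **Two examples mark the limits.** The ratio $J_{\rm rob}/\sup_GJ_{\rm opt}(G)$ is unbounded over second-order nominal models (Proposition 4.3). With two outputs, data can strictly improve on $J_{\rm rob}$ (Proposition 4.4).

Section 2 gives the setup, Section 3 the minimax theorem, Section 4 the lower bound and Section 5 the identification scheme. Section 6 concludes. Related work and all proofs are in the Appendices.

## 2 General Setup and Technical Preliminaries

| Notation | Meaning |
|---|---|
| $\lambda=z^{-1}$ | the delay; on the unit circle $\lambda=e^{i\omega}$ |
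| $\mathcal H_\infty,\ \mathcal H_2$ | Hardy spaces of the unit disc, with real Taylor coefficients |
| $\int f$ | mean of $f$ over the unit circle |
| $\lvert\cdot\rvert$ | Euclidean or spectral norm at one frequency |
| $\lvert S\rvert_P^2,\ \lvert\ell\rvert_\Sigma^2$ | $S^*PS$ for a column, $\ell\Sigma\ell^*$ for a row |
| unimodular | invertible in $\mathcal H_\infty$ |

### 2.1 Standard Unity Feedback

Let $W=[\tilde M\ \ \tilde N]$ be a rational left coprime factorization of the nominal model. It need not be normalized. For $\Delta=[\Delta_M\ \ \Delta_N]$ put
$$G_\Delta=(\tilde M+\Delta_M)^{-1}(\tilde N+\Delta_N),\qquad \mathcal G_\gamma=\{G_\Delta:\ \Delta\text{ rational and stable},\ \|\Delta\|_\infty<\gamma\}.$$
A controller $K=\tilde X\tilde Y^{-1}$ is represented by $V=[\tilde Y;\tilde X]\in\mathcal H_\infty$. Every such $V$, rational or not, is allowed in (1). It stabilizes $G_\Delta$ if $(W+\Delta)V$ is unimodular, and then
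$$J(V,\Delta)=\big\|P^{1/2}\,V\big((W+\Delta)V\big)^{-1}(W+\Delta)\,\Sigma^{1/2}\big\|_2^2 .\tag{2}$$

**Assumption 1.** Some proper rational controller $V^\circ$ satisfies $WV^\circ=I$ and $\gamma\|V^\circ\|_\infty<1$. Also, $\gamma<\sigma_{\min}(\tilde M(0))$.

The first condition provides an initial controller that stabilizes the whole ball. It also makes every $W+\Delta$ coprime, so (2) depends only on the plant and may be written $J(V,G)$. The second condition makes every plant proper. If the nominal model is strictly proper, the second condition follows from the first, and every $V$ with $WV=I$ gives a proper $K$.

From here on $p=1$, except in Proposition 4.4.

### 2.2 The Youla and Dual Youla Coordinates

Define
$$\mathcal V_\alpha=\{V\in\mathcal H_\infty: WV=1,\ \|V\|_\infty\le\alpha\},\qquad \mathcal D_\beta=\{\Delta\in\mathcal H_\infty:\|\Delta\|_\infty\le\beta\}.$$
For a plant with right coprime factorization $G=NM^{-1}$, the perturbations that represent $G$ form the set
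$$\mathcal D_\beta(G)=\{\Delta\in\mathcal D_\beta:(W+\Delta)[-N;M]=0\}.$$
By Montel's theorem, all these sets are compact for locally uniform convergence in the disc.

For $\alpha\beta<1$, $V\in\mathcal V_\alpha$ and $\Delta\in\mathcal D_\beta$, put
$$a=(1+\Delta V)^{-1},\qquad S=aV,\qquad b=a\Delta .$$
Then
$$a=WS=1-\Delta S=1-bV,\qquad a(W+\Delta)=W+b(I-VW).\tag{3}$$

**Proposition 2.1.** *Let $\alpha\beta<1$.*

*(i) For fixed $\Delta$, the map $V\mapsto S$ is a bijection of $\mathcal V_\alpha$ onto the closed, bounded, convex set*
$$\mathcal S_\alpha(\Delta)=\{S\in\mathcal H_2:\ (W+\Delta)S=1,\ \ |S|\le\alpha|1-\Delta S|\text{ a.e.}\}.$$

*(ii) For fixed $V$, the map $\Delta\mapsto b$ is a bijection of $\mathcal D_\beta$ onto the convex set $\{b\in\mathcal H_2:|b|\le\beta|1-bV|\text{ a.e.}\}$. The image of $\mathcal D_\beta(G)$ is also convex.*

*At each frequency, both maps and their inverses are Lipschitz, with constants depending only on $\alpha,\beta$.*

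### 2.3 Learning Rules

**Definition 2.2.** A *learning rule with horizon $T$* assigns to each $G\in\mathcal G_\gamma$ the probability law $\mathbb P_G$ of a controller $\hat V$. This law depends only on the first $T$ Markov parameters of $G$.

A *certifying rule* returns a pair $(\hat V,\hat J)$ under the same restriction. It is *$\delta$-valid* if $\mathbb P_G\big(J(\hat V,G)\le\hat J\big)\ge1-\delta$ for all $G\in\mathcal G_\gamma$.

Any measurable algorithm that uses trajectories of length at most $T$, started from rest, is a learning rule. It may use any number of trajectories, in open or closed loop, with inputs of any size.

## 3 Robust Controller Synthesis

**Definition 3.1 (Relaxed Cost).** For $\alpha\beta<1$, $V\in\mathcal V_\alpha$ and $\Delta\in\mathcal D_\beta$, let $\bar J_\beta(V,\Delta)=\int\Phi_\beta(V,\Delta)$, where at each frequency
$$\Phi_\beta(V,\Delta)=|V|_P^2\,\frac{|W+\Delta|_\Sigma^2+\kappa_\beta(V)\,(\beta^2-|\Delta|^2)}{|1+\Delta V|^2},\qquad \kappa_\beta(V)=\max_{e\neq0}\frac{|e(I-VW)|_\Sigma^2}{|e|^2-\beta^2|eV|^2}.\tag{4}$$
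The maximum is over complex rows $e$.

The first term of (4) is the integrand of (2). The second term charges for the part $\beta^2-|\Delta|^2$ of the uncertainty budget that $\Delta$ leaves unused. For $\Sigma=I$,
$$\kappa_\beta(V)=\frac{(|W|^2-\beta^2)\,|V|^2}{1-\beta^2|V|^2}.\tag{5}$$

**Proposition 3.2.** *On $\mathcal V_\alpha\times\mathcal D_\beta$ with $\alpha\beta<1$:*

*(i) $J\le\bar J_\beta\le\bar J_{\beta'}$ for $\beta\le\beta'<1/\alpha$.*

*(ii) $\bar J_\beta$ is concave in $b$ for fixed $V$, and convex in $S$ for fixed $\Delta$.*

*(iii) $\bar J_\beta$ is Lipschitz for the $\mathcal H_2$ norm. For locally uniform convergence, it is lower semicontinuous in $V$ and upper semicontinuous in $\Delta$.*

### 3.1 Minimax formulation

**Theorem 3.3.** *Let $\alpha\beta<1$, and let $\mathcal D$ be $\mathcal D_\beta$ or $\mathcal D_\beta(G)$. If $\mathcal V_\alpha$ and $\mathcal D$ are nonempty, then*
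$$\min_{V\in\mathcal V_\alpha}\max_{\Delta\in\mathcal D}\bar J_\beta(V,\Delta)=\max_{\Delta\in\mathcal D}\min_{V\in\mathcal V_\alpha}\bar J_\beta(V,\Delta).\tag{6}$$

For $\alpha=1/\gamma$ and $\beta<\gamma$, this value is denoted by $v_\beta$ or $v_\beta(G)$, respectively. Proposition 3.2 and formula (5) are proved in Appendix C, and Theorem 3.3 in Appendix D.

**Remark 1 (Numerical Computation).** The proof is constructive. It reaches the value (6) within $O(\varepsilon)$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$ steps, each consisting of two convex programs. These programs are infinite-dimensional, and no bit complexity bound is claimed.

## 4 Analysis of End-to-End Performance

### 4.1 The guaranteed cost

The next result shows that the relaxed cost can be forced on a random controller without changing any observed Markov parameter. The controller is not assumed to be robustly stabilizing.

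**Proposition 4.1.** *Let $\beta<\gamma$, $\Delta\in\mathcal D_\beta$ and $t<\min_{V\in\mathcal V_{1/\gamma}}\bar J_\beta(V,\Delta)$. For every $T$, every $\delta>0$ and every probability law $\mu$ on controllers, there is a rational stable $\Delta'$ with*
$$\|\Delta'\|_\infty<\gamma,\qquad \Delta'-\Delta\in\lambda^T\mathcal H_\infty,\qquad \mu\{V:J(V,\Delta')>t\}\ge1-\delta .$$

Together with Theorem 3.3, this gives the main result.

**Theorem 4.2.** *Let $p=1$ and let Assumption 1 hold. Then $J_{\rm rob}=\sup_{\beta<\gamma}v_\beta$, and the infimum defining $J_{\rm rob}$ is attained. For every $T$, every learning rule with horizon $T$, and all $\varepsilon,\delta>0$, there is a plant $G\in\mathcal G_\gamma$ with*
$$\mathbb P_G\big(J(\hat V,G)>J_{\rm rob}-\varepsilon\big)\ge1-\delta .$$

Thus the number of samples needed to guarantee a given cost over the ball is zero if that cost is at least $J_{\rm rob}$, and infinite otherwise. The proofs are in Appendix E.

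### 4.2 Sub-optimality

Theorem 4.2 would be immediate if some plant in the ball had optimal cost close to $J_{\rm rob}$. This can fail by any factor.

**Proposition 4.3.** *Let $P=\Sigma=I$ and $0<\tau<1$. Take the nominal model $\rho^2/(z(z-\rho))$, with $W=[1-\rho\lambda\ \ \ \rho^2\lambda^2]$, and let $\gamma=\tau/\rho$. For large $\rho$, Assumption 1 holds and*
$$J_{\rm rob}\ge\frac{\rho^6}{1-\tau^2},\qquad \sup_{G\in\mathcal G_\gamma}J_{\rm opt}(G)\le(1+o(1))\,\rho^6\quad(\rho\to\infty).$$

On this ball, every learning rule has a plant on which its cost is, with probability at least $1-\delta$, at least $(1-o(1))/(1-\tau^2)$ times the optimal cost. The $o(1)$ term does not depend on $T$.

**Proposition 4.4.** *There is an instance with $p=m=2$ satisfying Assumption 1, and there are $\varepsilon,C>0$, with the following property. For every $\delta\in(0,1)$, a rule using one noisy trajectory of length $T\ge C/\delta$ achieves*
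$$\mathbb P_G\big(J(\hat V,G)\le J_{\rm rob}-\varepsilon\big)\ge1-\delta\quad\text{for all }G\in\mathcal G_\gamma .$$

This instance has non-identity weights and a direct feedthrough term. Both propositions are proved in Appendix F.

**Remark 2 (Scope).** The plant in Theorem 4.2 depends on the rule and on $T$, and no bound on its order is claimed. The theorem is therefore consistent with rates that assume a bounded order, a known decay rate, or a plant-dependent burn-in time. It shows that, with one output, any improvement on $J_{\rm rob}$ rests on information beyond the ball. It concerns an LTI controller that stays fixed after the experiment.

## 5 Closed Loop Identification Scheme

A rule can still certify a cost below $J_{\rm rob}$ at a favorable plant. The limit on such certificates turns out to be
$$J_{\rm cert}(G)=\inf_{\alpha<1/\gamma}\ \min_{V\in\mathcal V_\alpha}\ \max_{\Delta\in\mathcal D_\gamma(G)}\bar J_\gamma(V,\Delta).\tag{7}$$

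### 5.1 Identification Algorithm

Complete $W$ and $V^\circ$ to a doubly coprime factorization $[W;Z][V^\circ\ \ U]=I$, with $Z=[-X\ \ Y]$. Run the loop $Yu+Xy=\xi$, where $\xi$ is independent standard Gaussian white noise. Record $e=\tilde My-\tilde Nu$. Then
$$e=R\,\xi+(W+RZ)\begin{bmatrix}\nu\\ w\end{bmatrix},\qquad R=R(\Delta)=\frac{\Delta U}{1+\Delta V^\circ}.\tag{8}$$
Here $R$ is the dual Youla parameter, and $R_j$ denotes its $j$th coefficient. Let $L=\lfloor T^{1/3}\rfloor$, and let $C_0$ be the constant in (15) below.

1. For $j<L$, compute $\hat R_j=(T-j)^{-1}\sum_{t=j}^{T-1}e_t\xi_{t-j}^\top$.
2. Form $\mathcal C_T=\{\Delta\in\mathcal D_\gamma:\sum_{j<L}|\hat R_j-R_j(\Delta)|^2\le C_0T^{-1/3}/\delta\}$.
3. Choose $\hat V\in\bigcup_{\alpha<1/\gamma}\mathcal V_\alpha$ minimizing $\max_{\Delta\in\mathcal C_T}\bar J_\gamma(V,\Delta)$ within $1/T$. Return $\hat V$ and its maximum $\hat J$. If $\mathcal C_T$ is empty, return $(V^\circ,\infty)$.

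### 5.2 Probabilistic guarantees

**Theorem 5.1.** *Let $p=1$, let Assumption 1 hold, and let $0<\delta<1$.*

*(a) Every $\delta$-valid certifying rule, with any horizon, satisfies $\mathbb P_G\big(\hat J\ge J_{\rm cert}(G)\big)\ge1-\delta$ for every $G\in\mathcal G_\gamma$.*

*(b) The rule above is $\delta$-valid for every $T\ge2$. For every $G\in\mathcal G_\gamma$, its certificate $\hat J$ converges to $J_{\rm cert}(G)$ in probability as $T\to\infty$.*

*(c) $\sup_{G\in\mathcal G_\gamma}J_{\rm cert}(G)=J_{\rm rob}$.*

The proof is in Appendix G.

**Remark 3 (Optimality vs Robustness).** Let $\Sigma=I$. A row $e$ with $eV=0$ in (4) shows that $\kappa_\gamma\ge1$. Hence
$$J_{\rm cert}(G_\Delta)\ \ge\ \Big(1+\frac{\gamma^2-\|\Delta\|_\infty^2}{\|W+\Delta\|_\infty^2}\Big)J_{\rm opt}(G_\Delta).$$
So the optimal LQG cost cannot be certified at any plant of the ball.

## 6 Conclusion and Future Work

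With one output and only a coprime factor bound as prior information, the robust LQG regulator is minimax among all learning rules. The relaxed cost (4) also gives the exact limit of certification at each plant. Two questions remain open here. One is how large the benefit of data can be with several outputs. The other is how the guarantee leaves $J_{\rm rob}$ when the order is bounded by a number comparable to $T$.

# Appendix

Appendix A reviews earlier work. Appendices B–D prove the results of Sections 2 and 3, Appendices E and F those of Section 4, and Appendix G those of Section 5.

## A Related Works

*Identification of Unknown Dynamical Systems.* Sarkar et al. (2019) identify stable systems of unknown order after a system-dependent burn-in time. H. Lee (2020) obtains $\mathcal H_2$ rates governed by the order. That uniform identification needs a compactness assumption is classical; see Tse et al. (1993). Such results concern the model error and do not determine the cost that can be guaranteed. The experiment (8) is due to Hansen et al. (1989); see also Anderson (1998).

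*Learning LQG Controllers.* The uncertainty set, the cost formula (2) and the min-max problem are those of Zhang et al. (2021), with general weights. B. D. Lee et al. (2026) prove local minimax lower bounds for offline LQG, and Liu (2026) classifies regret rates on fixed parameter sets. Both treat finite-dimensional families, whereas the order here is unrestricted.

*Robust Control.* Stoorvogel (1993), Paganini (1995) and Feron (1997) give upper bounds on the worst-case $\mathcal H_2$ cost. Such bounds can be conservative for causal LTI uncertainty; see Sznaier et al. (2002). The closest predecessor of Theorem 4.2 in spirit is Khargonekar et al. (1987). They show that nonlinear time-varying controllers offer no advantage for robust stabilization under certain unstructured uncertainties. Theorem 4.2 concerns performance and learning, and by Proposition 4.4 it depends on the number of outputs.

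*Borrowed Techniques.* That valid confidence bounds see only a semicontinuous envelope of a functional goes back to Bahadur and Savage (1956) and Donoho (1988). Replacing an auxiliary disc variable by $\lambda^k$ comes from Poletsky (1991) and Bu and Schachermayer (1992). Moving along an extremal eigenvector, as in Lemma C.1(b), is the "hard case" of the trust region problem (Moré and Sorensen, 1983). Lemma E.1 is a two-scale convergence argument (Allaire, 1992). The last step of Proposition 4.1 is the chattering construction of relaxed control.

## B Norm/Inequality Preliminaries

**Proof of Proposition 2.1.** If $V\in\mathcal V_\alpha$, then $S\in\mathcal S_\alpha(\Delta)$ by (3).

Conversely, let $S\in\mathcal S_\alpha(\Delta)$. Then $|S|\le\alpha(1+\beta|S|)$, so $\|S\|_\infty\le\alpha/(1-\alpha\beta)$. The function $a=1-\Delta S=WS$ satisfies $|1-a|\le|a|$ on the circle. Hence $\operatorname{Re}a\ge1/2$ on the circle, and therefore in the disc. So $a$ is unimodular, and $V=S/a\in\mathcal V_\alpha$ is the unique preimage of $S$.

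The set $\mathcal S_\alpha(\Delta)$ is closed in $\mathcal H_2$. It is convex because $|S|^2-\alpha^2|1-\Delta S|^2$ is a convex quadratic when $\alpha|\Delta|<1$.

Part (ii) follows in the same way, with inverse $\Delta=b/(1-bV)$. By (3), the constraint defining $\mathcal D_\beta(G)$ is affine in $b$. The Lipschitz bounds hold because $(1+\alpha\beta)^{-1}\le|a|\le(1-\alpha\beta)^{-1}$. ∎

## C Closed Loop Maps and the Relaxed Cost

Fix a frequency and a row $\Delta$ with $|\Delta|<\beta$, and put $W_0=W+\Delta$. A pair $(r,c)$, consisting of a complex row and a complex scalar, is *$\beta$-admissible* if $|c|<1$ and
$$\Delta_\zeta=\Delta+\frac{\zeta r}{1+\zeta c}\quad\text{satisfies}\quad|\Delta_\zeta|<\beta\ \text{ for all }|\zeta|\le1 .$$
This is an open condition. It is preserved when $(r,c)$ is multiplied by a number in $[0,1]$.

For a column $S$ with $W_0S=1$, put $W_1=cW_0+r$, $x=W_1S$, and
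$$\varphi_{r,c}(S)=|S|_P^2\Big(|W_0|_\Sigma^2+\sum_{j\ge0}|x|^{2j}\,|W_1-xW_0|_\Sigma^2\Big)\in(0,\infty].\tag{9}$$

**Lemma C.1.**

*(a) On the convex set $\{S:W_0S=1,\ \beta|S|\le|WS|\}$, every admissible pair has $|x|<1$, and $\varphi_{r,c}$ is convex.*

*(b) If $\beta|S|<|WS|$, the supremum of $\varphi_{r,c}(S)$ over admissible pairs is $\Phi_\beta(S/(WS),\Delta)$.*

*(c) If $\beta|S|>|WS|$, then $\varphi_{r,c}(S)=\infty$ on a nonempty open set of admissible pairs.*

**Proof.** Direct computation gives
$$(W+\Delta_\zeta)S=\frac{1+\zeta x}{1+\zeta c},\qquad \frac{W+\Delta_\zeta}{(W+\Delta_\zeta)S}=W_0+\frac{\zeta\,(W_1-xW_0)}{1+\zeta x}.\tag{10}$$

(a) The set is convex because $WS=1-\Delta S$ and $|\Delta|<\beta$. On it, $|\Delta_\zeta S|<\beta|S|\le|WS|$. So the first expression in (10) has no zero in $|\zeta|\le1$, and $|x|<1$. The quantity
$$A=(1-|x|^2)|W_0|_\Sigma^2+|W_1-xW_0|_\Sigma^2=|W_0|_\Sigma^2+|W_1|_\Sigma^2-2\operatorname{Re}(x\,W_0\Sigma W_1^*)$$
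is positive and real-affine in $S$. We have $\varphi_{r,c}=|S|_P^2/\psi$, where
$$\psi=\frac{1-|x|^2}{A}=\frac1{|W_0|_\Sigma^2}\Big(1-\frac{|W_1-xW_0|_\Sigma^2}{A}\Big)>0 .$$
The squared norm of an affine function, divided by a positive concave function, is convex. Applying this once shows that $\psi$ is concave. Applying it again shows that $\varphi_{r,c}$ is convex.

(b) Let $V=S/(WS)$, so that $\beta|V|<1$. The map $\Delta\mapsto b$ sends the open ball onto the ellipsoid $\{\sigma>0\}$, where $\sigma(b)=\beta^2|1-bV|^2-|b|^2$. By (3),
$$\Phi_\beta=|V|_P^2\big(|W+b(I-VW)|_\Sigma^2+\kappa_\beta(V)\,\sigma(b)\big).\tag{11}$$
The image of $\Delta_\zeta$ is $b_\zeta=b+\zeta e/(1+\zeta x)$, with $e=a(r-(rS)\Delta)$. The inverse map has the same form. Hence every such closed disc inside the ellipsoid, with $|x|<1$, comes from an admissible pair.

Let $\langle\cdot\rangle$ denote the mean over $|\zeta|=1$. By (3) and (10),
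$$\varphi_{r,c}(S)=|V|_P^2\,\big\langle|W+b_\zeta(I-VW)|_\Sigma^2\big\rangle .$$
The function $\zeta/(1+\zeta x)$ has mean zero and mean square modulus $1/(1-|x|^2)$. Averaging (11) over $b_\zeta$ therefore gives
$$\frac{\Phi_\beta-\varphi_{r,c}(S)}{|V|_P^2}=\kappa_\beta\,\langle\sigma(b_\zeta)\rangle+\frac{\kappa_\beta\,(|e|^2-\beta^2|eV|^2)-|e(I-VW)|_\Sigma^2}{1-|x|^2}.$$
Both terms are nonnegative. The second vanishes when $e$ is a multiple of a maximizer in (4).

The complex line through $b$ in that direction meets the ellipsoid in a round disc. Parameterize this disc as $b+\zeta e/(1+\zeta x)$, $|\zeta|<1$, with $|x|<1$. Replace $(e,x)$ by $(se,sx)$ and let $s\uparrow1$. The first term then tends to zero.

(c) The row $\Xi=-(WS)S^*/|S|^2$ satisfies $|\Xi|<\beta$ and $(W+\Xi)S=0$. The complex line through $\Delta$ and $\Xi$ meets the ball in a disc. Shrinking it slightly gives an admissible pair with $\Delta_\zeta=\Xi$ for some $|\zeta|<1$. By (10), $|x|>1$. After a small perturbation $r$ is not parallel to $W_0$, so $W_1\ne xW_0$. These conditions are open, and they make (9) infinite. ∎

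**Proof of Proposition 3.2.** Part (i) holds because $\kappa_\beta$ is nonnegative and nondecreasing in $\beta$.

For (ii), the quadratic part of (11) is nonpositive by the definition of $\kappa_\beta$. This gives concavity in $b$. At a frequency where $|\Delta|<\beta$, Lemma C.1(a,b) expresses $\Phi_\beta$ as a supremum of convex functions of $S$. Where $|\Delta|=\beta$, we have $\Phi_\beta=|S|_P^2|W_0|_\Sigma^2$, which is also convex.

For (iii), the denominator defining $\kappa_\beta$ is at least $1-\alpha^2\beta^2$ on unit rows. So $\kappa_\beta$, and hence $\Phi_\beta$, is uniformly Lipschitz. Locally uniform convergence of $V$ implies weak $\mathcal H_2$ convergence of $S$, and the same holds for $\Delta$ and $b$. A continuous convex function on a closed convex set is weakly lower semicontinuous, so (ii) gives both semicontinuity statements. ∎

**Proof of (5).** Choose orthonormal coordinates with $W=(w,0)$, $w=|W|$, and $V=(1/w;q)$. Note that $w\ge1/|V|>\beta$. For $e=(e_0,e_1)$, the numerator in $\kappa_\beta$ is $|e_1|^2+w^2|e_1q|^2$. The minimum of the denominator over $e_0$ is $|e_1|^2-\beta^2w^2|e_1q|^2/(w^2-\beta^2)$. The ratio is largest when $|e_1q|=|e_1||q|$, which gives (5). ∎

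## D The Minimax Theorem

**Proof of Theorem 3.3.** The extrema exist by compactness and Proposition 3.2(iii). Let $v$ be the right side of (6). The left side is at least $v$, so only the reverse inequality is needed. Below, $C$ denotes constants depending only on $\alpha,\beta,\|W\|_\infty,P,\Sigma$.

For $0<\varepsilon<1$ put
$$J_\varepsilon(V,\Delta)=\bar J_\beta(V,\Delta)-\varepsilon\Big\|\frac{\Delta}{1+\Delta V}\Big\|_2^2,\qquad f_\varepsilon(V)=\max_{\Delta\in\mathcal D}J_\varepsilon(V,\Delta).$$
Fix $V$, and let $\Delta$ attain this maximum. The function $J_\varepsilon(V,\cdot)$ is strongly concave in $b$ on a convex set. By Proposition 2.1,
$$J_\varepsilon(V,\Delta')-J_\varepsilon(V,\Delta)\le-\frac{\varepsilon}{C}\|\Delta'-\Delta\|_2^2\qquad(\Delta'\in\mathcal D).$$

The integrand of $J_\varepsilon$ is smooth in $\Delta$, and its gradient in $\Delta$ is Lipschitz in $V$. By Cauchy–Schwarz, replacing $V$ by $V'\in\mathcal V_\alpha$ changes the left side above by at most $C\|V'-V\|_2\|\Delta'-\Delta\|_2$. Maximizing over $\Delta'$ gives
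$$f_\varepsilon(V')\le J_\varepsilon(V',\Delta)+\frac C\varepsilon\|V'-V\|_2^2 .\tag{12}$$

Let $V^\sharp$ minimize $\bar J_\beta(\cdot,\Delta)$, so that $\bar J_\beta(V^\sharp,\Delta)\le v$. Let $S,S^\sharp\in\mathcal S_\alpha(\Delta)$ be the coordinates of $V,V^\sharp$. For $0<\eta<1$, let $V'\in\mathcal V_\alpha$ have coordinate $(1-\eta)S+\eta S^\sharp$.

Then $\|V'-V\|_\infty\le C\eta$, so the penalty term changes by at most $C\varepsilon\eta$. Convexity in $S$ gives
$$J_\varepsilon(V',\Delta)\le(1-\eta)f_\varepsilon(V)+\eta v+C\varepsilon\eta .$$
Take $\eta=\varepsilon^2$ and use (12):
$$f_\varepsilon(V')-v\le(1-\eta)\big(f_\varepsilon(V)-v\big)+C\varepsilon\eta .$$
After $\lceil\varepsilon^{-2}\log(1/\varepsilon)\rceil$ repetitions, the current controller satisfies $f_\varepsilon(V)\le v+C\varepsilon$. The penalty is at most $C\varepsilon$, so also $\max_{\mathcal D}\bar J_\beta(V,\cdot)\le v+C\varepsilon$. Let $\varepsilon\to0$. ∎

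## E Proof of the Lower Bound

### E.1 Dynamics behind a long delay

Let $\Delta$ be a polynomial with $\|\Delta\|_\infty<\gamma$, and let $W_0=W+\Delta$. A *tail* is a continuous function $F=(r,c)$ on the circle that satisfies $F(-\omega)=\overline{F(\omega)}$ and is $\gamma$-admissible at every frequency.

Let $(r_k,c_k)$ be the Fejér mean of $F$ of degree $\lfloor k/2\rfloor$, and put
$$\Delta_k^F=\Delta+\frac{\lambda^kr_k}{1+\lambda^kc_k}.$$
The Fejér means have real coefficients and converge uniformly. So for large $k$, the function $\Delta_k^F$ is rational and stable, has norm below $\gamma$, and agrees with $\Delta$ modulo $\lambda^T$.

For a controller $V$, put $S=V/(W_0V)$ and $I_F(V)=\int\varphi_F(S)$. If $W_0V\equiv0$ or $S\notin\mathcal H_2$, put $I_F(V)=\infty$.

**Lemma E.1.** *For every $V\in\mathcal H_\infty$, $\ \liminf_kJ(V,\Delta_k^F)\ge I_F(V)$.*

**Proof.** Assume that the lower limit is finite, and pass to a subsequence attaining it. With $W_{1,k}=c_kW_0+r_k$, the closed loop maps
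$$H_k=\frac{V(W_0+\lambda^kW_{1,k})}{(W_0+\lambda^kW_{1,k})V}$$
are bounded in $\mathcal H_2$. Along a further subsequence, $\lambda^{-jk}H_k$ converges weakly in $L^2$ to some $H^{(j)}$, for every integer $j$. Analyticity gives $H^{(0)}\in\mathcal H_2$ and $H^{(-1)}=0$.

Use the weighted norm of (2). Expand $0\le\|H_k-\sum_{j=0}^n\lambda^{jk}H^{(j)}\|^2$ and apply the Riemann–Lebesgue lemma. This gives
$$\sum_{j\ge0}\|H^{(j)}\|^2\le\lim_kJ(V,\Delta_k^F).\tag{13}$$

Now clear the denominator in $H_k$, multiply by $\lambda^{-jk}$, and take weak limits:
$$(W_0V)H^{(j)}+(W_1V)H^{(j-1)}=\begin{cases}VW_0,&j=0,\\ VW_1,&j=1,\\ 0,&j\ge2.\end{cases}$$
Since $V\not\equiv0$, the case $j=0$ shows that $W_0V\not\equiv0$. Thus $W_0V\neq0$ almost everywhere, and $H^{(0)}=SW_0$. The row $W_0$ has a stable right inverse, so $S\in\mathcal H_2$.

The other cases give $H^{(j)}=(-x)^{j-1}S(W_1-xW_0)$ for $j\ge1$. So the left side of (13) is $I_F(V)$. ∎

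### E.2 Proof of Proposition 4.1

We may assume $t>0$.

*Step 1: reduction to a polynomial.* Take a Fejér mean of $\Delta$ and reset its first $T$ coefficients to those of $\Delta$. As the degree grows, these polynomials converge to $\Delta$ in $\mathcal H_2$, and their $\mathcal H_\infty$ norms are at most $\beta+o(1)$. Increase $\beta$ slightly, keeping $\beta<\gamma$. By Proposition 3.2(i,iii) the hypothesis on $t$ persists.

So we may assume that $\Delta$ is a polynomial with $\|\Delta\|_\infty<\beta$. Put $\mathcal S=\mathcal S_{1/\gamma}(\Delta)$.

*Step 2: a dense family of tails.* Tails can be patched. If $\chi_i$ are finitely many even, continuous, $[0,1]$-valued functions with disjoint supports, and $F_i$ are tails, then $\sum\chi_iF_i$ is a tail.

Admissibility is open, so a cutoff extends any admissible pair at $\omega\in(0,\pi)$ to a tail. Choose a sequence $F_1,F_2,\dots$ that is uniformly dense among tails. Its values are dense among the admissible pairs at every $\omega\in(0,\pi)$.

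Suppose that $I_{F_i}(V)<\infty$ for all $i$. Then $S\in\mathcal H_2$, and Lemma C.1(c) with radius $\gamma$ gives $\gamma|S|\le|WS|$ almost everywhere. Hence $S\in\mathcal S$.

*Step 3: one tail for each $S\in\mathcal S$.* Every $\beta$-admissible pair is $\gamma$-admissible, and $\varphi_{r,c}(S)$ is continuous in the pair. So Lemma C.1(b) gives $\sup_i\varphi_{F_i}(S)\ge\Phi_\beta$ almost everywhere. By Proposition 2.1 and monotone convergence, $\int\max_{i\le n}\varphi_{F_i}(S)>t$ for some $n$.

Partition $(0,\pi)$ according to the maximizing index. Approximate the parts from inside by disjoint compact sets, and patch the corresponding tails. Since $\varphi\ge0$, this gives a tail $F$ with $\int\varphi_F(S)>t$.

*Step 4: one mixture for all controllers.* By Lemma C.1(a), each map $S\mapsto\int\varphi_F(S)$ is finite, continuous and convex on $\mathcal S$. It is therefore weakly lower semicontinuous. The set $\mathcal S$ is weakly compact. By Step 3, finitely many of these maps have a maximum exceeding $t$ everywhere on $\mathcal S$, and this maximum is then bounded below by some $t'>t$.

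Consider the convex set of vectors that dominate the values of these maps at some $S\in\mathcal S$. Separate it from the open convex set $\{y:\max_iy_i<t'\}$. This yields a convex combination of the maps that is at least $t'$ on $\mathcal S$.

Add these tails to the sequence of Step 2. Shrink their weights slightly and give small positive weights to all the others. We obtain $q_i>0$ with $\sum_iq_i<1$ and
$$\sum_iq_i\,I_{F_i}(V)>t\qquad\text{for every }V\in\mathcal H_\infty .$$
Indeed, by Step 2 the sum is infinite unless $S\in\mathcal S$.

*Step 5: realizing the mixture.* Choose closed intervals $E_i\subset(0,\pi)$ of length $\pi q_i$ with disjoint neighborhoods. Choose even $2\pi$-periodic cutoffs $\chi_i$, with disjoint supports, equal to one on $E_i$. Define the tails
$$F^{(n)}(\omega)=\sum_{i\le n}\chi_i(n\omega)F_i(\omega).$$
The indicator of $\{\omega:n\omega\in\pm E_i\bmod2\pi\}$ converges weak-star to the constant $q_i$. Truncating the nonnegative integrands gives $\liminf_nI_{F^{(n)}}(V)\ge\sum_iq_iI_{F_i}(V)$. By Lemma E.1,
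$$\liminf_n\,\liminf_k\,J\big(V,\Delta_k^{F^{(n)}}\big)>t\qquad\text{for every }V .$$
Fatou's lemma, applied twice to indicator functions, gives
$$\liminf_n\,\liminf_k\,\mu\big\{V:J(V,\Delta_k^{F^{(n)}})>t\big\}=1 .$$
Take $\Delta'=\Delta_k^{F^{(n)}}$ with $n$ large and then $k$ large. ∎

### E.3 Proof of Theorem 4.2

Let $s=\sup_{\beta<\gamma}v_\beta$, which is finite by Assumption 1. The sets
$$\Big\{V\in\mathcal V_{1/\gamma}:\ \max_{\mathcal D_\beta}\bar J_\beta(V,\cdot)\le s\Big\},\qquad\beta<\gamma,$$
are nonempty, compact and decreasing in $\beta$. A controller in their intersection has cost at most $s$ on all of $\mathcal G_\gamma$. So $J_{\rm rob}\le s$.

Let $t<s$. By Theorem 3.3 there are $\beta<\gamma$ and $\Delta\in\mathcal D_\beta$ with $\min_{\mathcal V_{1/\gamma}}\bar J_\beta(\cdot,\Delta)>t$. All plants $G_{\Delta'}\in\mathcal G_\gamma$ with $\Delta'-\Delta\in\lambda^T\mathcal H_\infty$ have the same first $T$ Markov parameters. The learning rule therefore has the same law $\mu$ on all of them. Proposition 4.1 gives one such plant with $\mathbb P_G(J(\hat V,G)>t)\ge1-\delta$.

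Applied to a constant rule, this shows $J_{\rm rob}\ge s$. Hence $J_{\rm rob}=s$, the controller found above attains it, and $t=J_{\rm rob}-\varepsilon$ gives the claim. ∎

## F Proofs for the Examples

**Proof of Proposition 4.3.** The controller $V^\circ=[1+\rho\lambda;\,1]$ satisfies $WV^\circ=1$, and $\gamma\|V^\circ\|_\infty\to\tau<1$.

*Lower bound.* Every $V$ with $WV=1$ has $\tilde Y=1+\rho\lambda+O(\lambda^2)$, so $\int|V|^2\ge\rho^2$. For large $\rho$ we have $|W|^2-\gamma^2\ge\rho^4$ on the circle. By (4), (5) and Jensen's inequality, for $\beta<\gamma$ and $V\in\mathcal V_{1/\gamma}$,
$$\bar J_\beta(V,0)\ge\rho^4\int\frac{|V|^2}{1-\beta^2|V|^2}\ge\frac{\rho^6}{1-\beta^2\rho^2}.$$
Let $\beta\uparrow\gamma$ and use $J_{\rm rob}\ge v_\beta$.

*Upper bound.* Put $M=1-\rho\lambda+\Delta_M$ and $N=\rho^2\lambda^2+\Delta_N$. By Rouché's theorem, $N$ has exactly two zeros in the closed disc. Both satisfy $|\rho\lambda|\le\sqrt\gamma$. Let $\tilde Y$ be the polynomial of degree at most one that interpolates $1/M$ at these zeros, with multiplicity.

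On $|\rho\lambda|\le1/2$, the difference $1/M-1/(1-\rho\lambda)$ tends to zero, uniformly in $\Delta$. By Cauchy's estimates, $\tilde Y=(1+o(1))+(1+o(1))\rho\lambda$. The function $\tilde X=(1-M\tilde Y)/N$ is stable and is $O(1)$ on the circle. This controller satisfies $(W+\Delta)V=1$, so its cost is at most $\|V\|_\infty^2\|W+\Delta\|_\infty^2=(1+o(1))\rho^6$. ∎

**Proof of Proposition 4.4.** Let $D=\mathrm{diag}(1,2)$ and $E=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Take
$$W=[\,I\ \ \tfrac3{20}hE\,],\qquad\gamma=h,\qquad P=\mathrm{diag}(D,\eta^{-1}I),\qquad\Sigma=\mathrm{diag}(D^{-1},D).$$
The constant $\eta>0$ is fixed below, and then $h$ is taken small. Assumption 1 holds with $V^\circ=[I;0]$.

*Expansion of the cost.* With the contraction $\Omega=\Delta_N/h$, we have $G_\Delta=h(\frac3{20}E+\Omega)+O(h^2)$ uniformly in $\mathcal H_\infty$. For a static gain $K=O(h)$, expanding (2) gives
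$$J=2+h^2g(\Omega)-2\operatorname{tr}\big(G(0)K\big)+\eta^{-1}\operatorname{tr}\big(KD^{-1}K^\top\big)+O(h^3),\tag{14}$$
where $G(0)$ is the value at $\lambda=0$ and $g(\Omega)=\|D^{1/2}(\frac3{20}E+\Omega)D^{1/2}\|_2^2$.

Put $q(\Gamma)=\operatorname{tr}(\Gamma^\top D\Gamma)$. The terms of (14) involving $K$ have minimum $-\eta\,q(G(0))$, attained at $K=\eta\,G(0)^\top D$.

Completing squares gives $g=g_*-\ell$, where $g_*=5+\frac9{100}+\frac9{25}$ and
$$\ell(\Omega)=\frac12\int\Big(|\Omega_{12}-\tfrac35|^2+|\Omega_{21}-\tfrac35|^2+\operatorname{tr}D^2(2I-\Omega\Omega^*-\Omega^*\Omega)\Big)\ge0 .$$
The loss $\ell$ vanishes at the two orthogonal matrices $\Omega_\pm=\frac35E\pm\frac45\mathrm{diag}(1,-1)$. Put $q_0=q(\frac34E)$.

*Without data.* Consider the static plants $G_\pm=h(\frac3{20}E+(1-h)\Omega_\pm)\in\mathcal G_\gamma$. An $\mathcal H_2$ norm is at least the Frobenius norm of the value at $\lambda=0$. So for a lower bound on their costs it suffices to consider static controllers.

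Write such a controller as $[I-G_+Q;\,Q]$. Its cost on $G_+$ is at least $2-Ch|Q|+|Q|^2/C$. Either this exceeds $2+h^2g_*$, or $Q=O(h)$ and hence $K=O(h)$. In the second case, average (14) over $G_\pm$, whose mean is $\frac34hE+O(h^2)$. In both cases,
$$J_{\rm rob}\ge2+h^2(g_*-\eta q_0)-O(h^3).$$

*Nearly worst plants are visible.* Let $\ell(\Omega)\to0$ along a sequence of stable contractions. Then $\Omega_{12},\Omega_{21}\to\frac35$ and $\Omega\Omega^*\to I$ in $L^2$. Hence $|\Omega_{11}|,|\Omega_{22}|\to\frac45$ and $\Omega_{11}+\overline{\Omega_{22}}\to0$ in $L^2$.

The nonconstant parts of $\Omega_{11}$ and $\overline{\Omega_{22}}$ are orthogonal, so both tend to zero. It follows that $q(\frac3{20}E+\Omega(0))\to q_0+\frac{48}{25}$.

So there is $\ell_0>0$ such that $\ell(\Omega)<\ell_0$ implies $q(\frac3{20}E+\Omega(0))\ge q_0+1$. Fix $\eta=\ell_0/(q_0+1)$. Then every stable contraction satisfies
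$$\ell(\Omega)+\eta\,q\big(\tfrac3{20}E+\Omega(0)\big)\ge\eta(q_0+1).$$

*With data.* Apply a standard white Gaussian input in open loop, and let $\hat\Gamma=T^{-1}\sum_{t<T}y_tu_t^\top$. The terms $y_tu_t^\top-G(0)$ are martingale differences with uniformly bounded variance. So $|\hat\Gamma-G(0)|\le h^2$ with probability at least $1-\delta$ once $T\ge C/(h^4\delta)$.

On that event $K=\eta\hat\Gamma^\top D$ is stabilizing by the small gain theorem. By (14), its cost is at most $2+h^2(g_*-\eta q_0-\eta)+O(h^3)$. For small $h$ this is at most $J_{\rm rob}-\eta h^2/2$. ∎

## G Closed Loop Identification

**Proof of Theorem 5.1(a).** Let $G=G_{\Delta^{\rm pt}}$ with $\|\Delta^{\rm pt}\|_\infty<\gamma$. Let $s$ be the supremum of $v_\beta(G)$ over $\|\Delta^{\rm pt}\|_\infty<\beta<\gamma$. We first show that $J_{\rm cert}(G)\le s$.

As in Appendix E.3, there is $V\in\mathcal V_{1/\gamma}$ with $\bar J_\beta(V,\cdot)\le s$ on $\mathcal D_\beta(G)$ for all these $\beta$. Let $S,S^\circ$ be the coordinates of $V,V^\circ$ at $\Delta^{\rm pt}$. For $0<\eta<1$, let $V_\eta$ have coordinate $(1-\eta)S+\eta S^\circ$.

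The convex function $\gamma^2|S|^2-|1-\Delta^{\rm pt}S|^2$ is nonpositive at $S$ and uniformly negative at $S^\circ$. Hence $\gamma\|V_\eta\|_\infty<1$.

Any $\Delta\in\mathcal D_\beta(G)$ satisfies $W+\Delta=\theta(W+\Delta^{\rm pt})$ for a unimodular scalar $\theta$. So the coordinates at $\Delta$ are those at $\Delta^{\rm pt}$ divided by $\theta$, and $V_\eta$ is the same convex combination in them. With $B=\max_{\mathcal D_\gamma}\bar J_\gamma(V^\circ,\cdot)$, Proposition 3.2 gives
$$\bar J_\beta(V_\eta,\Delta)\le(1-\eta)s+\eta B .$$
For $\Delta\in\mathcal D_\gamma(G)$, apply this to $(1-\tau)\Delta+\tau\Delta^{\rm pt}$. Let $\beta\uparrow\gamma$ and then $\tau\downarrow0$. The same bound follows for $\bar J_\gamma(V_\eta,\Delta)$. Letting $\eta\downarrow0$ proves $J_{\rm cert}(G)\le s$.

Now let $t<J_{\rm cert}(G)$ and $\delta'>0$. Theorem 3.3 gives $\beta<\gamma$ and $\Delta\in\mathcal D_\beta(G)$ with $\min_{\mathcal V_{1/\gamma}}\bar J_\beta(\cdot,\Delta)>t$. Proposition 4.1 then gives $G'\in\mathcal G_\gamma$, with the same first $T$ Markov parameters as $G$, such that $\mathbb P_G(J(\hat V,G')>t)\ge1-\delta'$.

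Since $\mathbb P_{G'}=\mathbb P_G$, validity at $G'$ gives $\mathbb P_G(J(\hat V,G')\le\hat J)\ge1-\delta$. So $\mathbb P_G(\hat J>t)\ge1-\delta-\delta'$. Let $\delta'\downarrow0$ and $t\uparrow J_{\rm cert}(G)$. ∎

**Proof of Theorem 5.1(b).** The identity $V^\circ W+UZ=I$ gives $[y;-u]=V^\circ e-U\xi$. Substituting this into the plant equation $(W+\Delta)[y;-u]=(W+\Delta)[\nu;w]$ proves (8). By (3), $W+\Delta$ is a unimodular multiple of $W+RZ$, so $R$ determines the plant. Both $R$ and $W+RZ$ are bounded in $\mathcal H_\infty$, uniformly over $\mathcal D_\gamma$.

Each $\hat R_j$ is unbiased. Each entry of $(T-j)\hat R_j$ is a quadratic form in a standard Gaussian vector. Its matrix is the product of a coordinate selection and a finite section of the convolution operator in (8). This matrix has rank at most $T$ and bounded norm, so the form has variance $O(T)$. Since $T-j\ge T/2$,
$$\mathbb E\sum_{j<L}|\hat R_j-R_j|^2\le C_0\,L/T\le C_0\,T^{-2/3},\tag{15}$$
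with $C_0$ depending only on known quantities.

By Markov's inequality, $\Delta^{\rm pt}\in\mathcal C_T$ with probability at least $1-\delta T^{-1/3}$. Since $J\le\bar J_\gamma$, the rule is $\delta T^{-1/3}$-valid. Its third step can be made measurable by searching a countable set that is $\mathcal H_2$-dense in each $\mathcal V_\alpha$ with rational $\alpha<1/\gamma$.

On the event $\Delta^{\rm pt}\in\mathcal C_T$, the set $\mathcal C_T$ lies in the deterministic set
$$\mathcal N_T=\Big\{\Delta\in\mathcal D_\gamma:\ \sum_{j<L}|R_j(\Delta)-R_j(\Delta^{\rm pt})|^2\le4C_0T^{-1/3}/\delta\Big\}.$$
Every cluster point of a sequence $\Delta_T\in\mathcal N_T$ has the same $R$ as $\Delta^{\rm pt}$, so it lies in $\mathcal D_\gamma(G)$. By upper semicontinuity, for each $V\in\mathcal V_\alpha$ with $\alpha<1/\gamma$,
$$\limsup_T\,\max_{\mathcal N_T}\bar J_\gamma(V,\cdot)\le\max_{\mathcal D_\gamma(G)}\bar J_\gamma(V,\cdot).$$
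Hence $\mathbb P_G(\hat J\le J_{\rm cert}(G)+\varepsilon)\to1$ for every $\varepsilon>0$. Part (a), applied with $\delta T^{-1/3}$, gives $\mathbb P_G(\hat J\ge J_{\rm cert}(G))\to1$. ∎

**Proof of Theorem 5.1(c).** The constant rule that returns the robust regulator and $\hat J=J_{\rm rob}$ is valid. So (a) gives $J_{\rm cert}(G)\le J_{\rm rob}$ for every $G$.

Let $t<J_{\rm rob}$. Theorems 3.3 and 4.2, with Step 1 of Appendix E.2, give a polynomial $\Delta$ with $\|\Delta\|_\infty<\beta<\gamma$ and $\min_{\mathcal V_{1/\gamma}}\bar J_\beta(\cdot,\Delta)>t$. Since $\bar J_\beta\le\bar J_\gamma$, it follows from (7) that $J_{\rm cert}(G_\Delta)\ge t$. ∎
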